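\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,enumitem}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\hM}{\widehat M}
\newcommand{\hU}{\widehat U}
\newcommand{\hV}{\widehat V}
\newcommand{\hL}{\widehat\Lambda}
\newcommand{\hS}{\widehat\Sigma}
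\newcommand{\bS}{\overline\Sigma}

\begin{document}

\title{Efficient Online Inference with Matrix Context\\ under Unknown Policies and without Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study confidence intervals for linear forms of low-rank reward matrices in a bandit with matrix contexts. The asymptotic normality theorem of Han, Sun and Zhang for this problem needs a known, convergent policy that explores with constant probability, and therefore has linear regret. For $d\times d$ matrices of rank $r$ at constant signal-to-noise ratio, it also needs $n\gg d^2r$ rounds. We give a one-pass estimator that is asymptotically normal at the root-$n$ rate once $n\gg dr\log n$. The policy may be unknown, deterministic and non-convergent. For Gaussian contexts, we ask only that each action is taken in a constant fraction of every batch of rounds. Sub-Gaussian and dependent contexts are also covered, and no incoherence or condition number bound is used. When the design stabilizes, the same estimator has the variance of a local asymptotic minimax lower bound. For $\varepsilon$-greedy sampling this is $\varepsilon(2-\varepsilon)$ times the earlier variance, and it stays finite at $\varepsilon=0$. The main tool is a recursion that cancels the bias from the rank constraint to logarithmic order while keeping the noise a martingale, however the policy reacts to past data.
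\end{abstract}

\noindent{\it Keywords}: adaptive data collection, contextual bandit, efficiency, higher-order debiasing, low-rank matrix, online inference.

\section{Introduction}

Many sequential decisions are based on an image, a connectivity map or another array of measurements. A clinician who assigns treatments from such a context wants good outcomes during the study, and afterwards wants to know which parts of the context mattered. These goals seem to conflict, because the usual confidence intervals for adaptive experiments rely on continued randomization.

We examine this conflict in the model of \citet{HSZ}. In round $t=1,\dots,n$, a context $X_t\in\R^{d_1\times d_2}$ arrives, a policy picks $a_t\in\{0,1\}$, and the reward is
\begin{equation}\label{eq:model}
y_t=\ip{M_{a_t}}{X_t}+\xi_t .
\end{equation}
The unknown matrix $M_i$ has rank $r$ and smallest nonzero singular value $\lambda_i$, and the noise has variance $\sigma_i^2$ under action $i$. For given matrices $T_0,T_1$, the target is
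\[
m_T=\ip{M_0}{T_0}+\ip{M_1}{T_1}.
\]
Taking $T_1=e_je_k^\top$ and $T_0=0$ tests whether one entry of the context affects the reward. Taking $T_1=-T_0=e_je_k^\top$ tests whether its effect differs between the actions.

Theorem 3.1 of \citet{HSZ} shows that an online estimator based on inverse propensity weighting is asymptotically normal for Gaussian contexts. The propensities must be known, convergent and bounded away from zero and one, so regret grows linearly. With $d$ the larger dimension, the theorem also requires $(\sigma_i/\lambda_i)\sqrt{d^2r/n}\to0$. At constant signal-to-noise ratio this means more rounds than matrix entries. Those authors suggest that $(\sigma_i/\lambda_i)\sqrt{dr/n}\to0$ may suffice for low-rank $T$, and leave the proof open.

We remove all three requirements on the propensities and, at the same time, reach the suggested condition up to a logarithm, for $T$ of any rank. Doing both together is the difficulty. Without propensities, a one-step correction leaves a bias that is linear in the error of the initial estimator. If that term is balanced away, a quadratic term from the rank constraint remains, and the direct bound on it is useful only for $n\gg d^2$. Sample splitting does not make this term mean zero, because the policy has seen the earlier data and can select later contexts accordingly.

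Our procedure has three parts. First, we write the model as an exactly quadratic function of local coordinates, and solve the estimating equation by a series in which each batch of data is used once per term, in time order. Second, we learn the efficient weights by a gradient recursion that balances the contexts whether or not it converges. Third, we rescale the weights so that the variance of the leading martingale reaches a fixed value. The theoretical results are as follows.

\begin{itemize}
\item Theorem \ref{thm:debias} gives a low-rank estimator with small error in each prescribed linear form, under a policy that may be adversarial.
\item Theorem \ref{thm:clt}, our main result, gives asymptotic normality with a data-driven standard error when $(1+\sigma_i/\lambda_i)\sqrt{dr\log n/n}\to0$. Its assumptions are implied by those of \citet{HSZ}.
\item Theorem \ref{thm:eff} shows that the same estimator is efficient if the design stabilizes, at any speed. For Gaussian contexts, greedy sampling, Thompson sampling and all policies of sufficiently small regret give the variance of a uniformly randomized trial (Corollary \ref{cor:gauss}).
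\item The data are read once. For the policies treated by \citet{HSZ}, and also for the greedy policy, memory is of the order of one context matrix up to logarithms (Proposition \ref{prop:memory}).
\end{itemize}

\subsection{Related Literature}

\textbf{Inference in High-Dimensional Bandits.} The closest work is \citet{HSZ}. \citet{DLX} carry its weighting scheme over to matrix completion bandits and let exploration decay, at the price of a rate slower than root-$n$. For sparse vector parameters, \citet{DMJX} combine logarithmic regret with root-$n$ inference for a particular greedy algorithm, under the covariate diversity of \citet{BBK}. Our Assumption \ref{as:policy} is a condition of that type. We know of no normality theorem for \eqref{eq:model} under unknown adaptive policies with $n$ nearly linear in $d$.

\textbf{Inference for Adaptive Linear Models.} \citet{LW} prove normality of least squares for stable designs. \citet{Shen} develop efficiency theory in growing dimension under a weaker, directional stability condition, provided a product of estimation errors is negligible. Without stability, adaptivity can inflate coordinatewise errors by a factor that grows with the dimension \citep{Lin}. Predictable debiasing weights are due to \citet{DMST}; see also \citet{Kham}, and \citet{DJM} for sparsity of order below $\sqrt n$. When its quadratic term is absent, our recursion \eqref{eq:tree} is a batched form of the method of \citet{DMST}. We learn weights as a Riesz representer \citep{CNS}. The telescoping identity that balances them is the one behind gradient equilibrium \citep{AJT}, and our rescaling adapts the stick-breaking of \citet{Hadad}.

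\textbf{Low-Rank Inference and Higher-Order Debiasing.} For independent data, see \citet{Xia}, \citet{CFMY} and \citet{XY}. Evaluating multilinear corrections on distinct observations or subsamples is an established way to reduce bias \citep{Robins,KL,CK}. Those constructions use independent samples from one law. Here each batch has its own unknown design, chosen in response to earlier batches, so the order in which batches enter the expansion matters.

\subsection{Notations and Organization}

We write $\ip AB=\mathrm{tr}(A^\top B)$ and $\fro\cdot$ for the Frobenius norm. The symbol $\|\cdot\|$ is the Euclidean norm of a vector, or the operator norm of a linear or multilinear map. Adjoints are marked by $\top$. The operator $X\otimes X$ sends $H$ to $\ip XHX$, and $\cH_k$ is a best rank-$k$ approximation. If $U_i,V_i$ hold the singular vectors of $M_i$, then
\[
\cP_iH=U_iU_i^\top H+HV_iV_i^\top-U_iU_i^\top HV_iV_i^\top
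\]
is the orthogonal projection onto the tangent space $\mathcal T_i$ of the rank-$r$ matrices at $M_i$. From now on $d=\max\{d_1,d_2,\log n\}$. Limits are taken as $n\to\infty$. Everything may depend on $n$ except the constants $K,\gamma,\mu$ below, and $C,c>0$ depend only on these three.

Section \ref{sec:est} describes the policies and the initial estimator. Section \ref{sec:inf} presents the inference procedure and its guarantees. The theorems are proved in Appendix \ref{app:main} and the supporting results in Appendix \ref{app:supp}.

\section{Online Decision Making and Initial Estimation}\label{sec:est}

\subsection{Adaptive Policies}

Let $\cF_t$ contain all randomness up to the end of round $t$, and let $\cG_{t-1}=\sigma(\cF_{t-1},X_t,a_t)$.

\begin{assumption}\label{as:model}
There are constants $K\ge1$ and $\gamma>0$ such that, for all $t$ and $i$:
\begin{enumerate}[label=(\roman*)]
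\item Given $\cG_{t-1}$, the noise $\xi_t$ has mean zero and variance $\sigma_{a_t}^2>0$, and $\E[e^{\xi_t^2/(K\sigma_{a_t})^2}\mid\cG_{t-1}]\le2$.
\item $\E[e^{\ip{X_t}H^2/K^2}\mid\cF_{t-1}]\le2$ whenever $\fro H=1$.
\item $M_i$ has rank $r$. An $\cF_0$-measurable matrix $\hM_i^{(0)}$ of rank at most $r$ is given, with $\fro{\hM_i^{(0)}-M_i}\le n^\gamma\sigma_i$.
\end{enumerate}
\end{assumption}

The zero matrix satisfies (iii) whenever $\fro{M_i}/\sigma_i$ is polynomial in $n$.

The analyst divides time into batches, which the policy is free to ignore. Given a constant $\mu\in(0,1]$ and a slowly growing integer $J$, put
\[
\tau=\frac1{2K^2},\quad \kappa=\frac{\tau\mu}2,\quad s=r+\Big\lceil\frac r{\kappa^2}\Big\rceil,\quad L=\Big\lceil\frac{(\gamma+1)\log n}{\kappa^2}\Big\rceil,\quad N=\Big\lfloor\frac nJ\Big\rfloor .
\]
A \emph{stage} consists of $L$ consecutive batches of sizes $\ell_k=\lceil N/k^2+N/L\rceil$, $k=1,\dots,L$. The \emph{main phase} consists of $J$ epochs, each made of $J$ batches of size $\ell=\lfloor(n-12N)/J^2\rfloor$. They come in the order
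\[
\text{stage 1},\quad\text{stage 2},\quad\text{main phase},\quad\text{stage 3},\quad\text{stage 4}.
\]

\begin{assumption}\label{as:size}
$J\to\infty$ and $J\omega_n\to0$, where $\omega_n=\max_i(1+\sigma_i/\lambda_i)\sqrt{dr\log n/n}$.
\end{assumption}

Such a $J$ exists exactly when $\omega_n\to0$. Up to the logarithm, this says that the minimax Frobenius error $\sigma_i\sqrt{dr/n}$ for independent data \citep{CP} is small compared with $\sigma_i$ and $\lambda_i$. For large $n$ a stage has at most $3N$ rounds, so the schedule fits, and leftover rounds are discarded. Moreover $\ell J^2/n\to1$, and the smallest batch size $\ell_{\min}$ satisfies $\ell_{\min}/(dr)\to\infty$.

The policy enters only through the operators
\[
\Sigma_{i,t}=\E[\one\{a_t=i\}X_t\otimes X_t\mid\cF_{t-1}],\qquad \bS_{i,I}=|I|^{-1}\sum_{t\in I}\Sigma_{i,t}.
\]
Assumption \ref{as:model} gives $0\preceq\Sigma_{i,t}\preceq K^2\Id$.

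\begin{assumption}\label{as:policy}
With probability tending to one, $\bS_{i,I}\succeq\mu\,\Id$ for both $i$ and every batch $I$.
\end{assumption}

We call the design \emph{stable} if there are deterministic self-adjoint operators $\Sigma_i\succeq\mu\,\Id$ with $n^{-1}\sum_t\|\Sigma_{i,t}-\Sigma_i\|\xrightarrow{p}0$. Stability will be used for efficiency only.

\begin{proposition}\label{prop:policy}
Let $X_t$ have i.i.d.\ standard Gaussian entries, independent of $\cF_{t-1}$, and let Assumption \ref{as:size} hold. Write $\pi_t(X)=\PP(a_t=1\mid\cF_{t-1},X_t=X)$.
\begin{enumerate}[label=(\alph*)]
\item Fix $p_0>0$. If, with probability tending to one, each action is taken in at least a fraction $p_0$ of every batch, then Assumption \ref{as:policy} holds with $\mu=p_0^3/11$.
\item If $\pi_t(-X)=1-\pi_t(X)$ for almost every $X$, then $\Sigma_{i,t}=\Id/2$.
\item If $M_0\ne M_1$ and the regret $\E\sum_t(\max_i\ip{M_i}{X_t}-\ip{M_{a_t}}{X_t})$ is $o(\fro{M_1-M_0}\,\ell_{\min}^2/n)$, then Assumption \ref{as:policy} holds with $\mu=1/4$ and the design is stable with $\Sigma_i=\Id/2$.
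\end{enumerate}
\end{proposition}

The counts in (a) can be read from the log of actions. With fair tie-breaking, (b) covers the greedy policy, $\varepsilon$-greedy with any schedule, softmax and Thompson sampling, whatever estimator or posterior they use. For $J=\lceil\log n\rceil$, the regret allowed in (c) is $o(\fro{M_1-M_0}\,n/\log^4n)$.

\subsection{Online Low-Rank Estimation and Its Convergence}

For a batch $I$, define
\[
\hS_{i,I}=\frac1{|I|}\sum_{t\in I:\,a_t=i}X_t\otimes X_t,\qquad
Z_{i,I}(W)=\frac1{|I|}\sum_{t\in I:\,a_t=i}(y_t-\ip W{X_t})X_t .
\]
On the batches $I_1,\dots,I_L$ of stage 1 we run hard thresholding with an enlarged rank, as in \citet{JTK}:
\begin{equation}\label{eq:iht}
\hM_i^{(k)}=\cH_s\big(\hM_i^{(k-1)}+\tau Z_{i,I_k}(\hM_i^{(k-1)})\big),\qquad \hM_i=\cH_r(\hM_i^{(L)}).
\end{equation}
Let $\hat\sigma_i^2$ be the mean of $(y_t-\ip{\hM_i}{X_t})^2$ over the rounds with $a_t=i$ in the first batch of stage 2.

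\begin{theorem}\label{thm:pilot}
Let $\delta_i=\sigma_i\sqrt{drL/N}$. Under Assumptions \ref{as:model}--\ref{as:policy}, $\fro{\hM_i-M_i}\le C\delta_i$ with probability tending to one, and $\hat\sigma_i/\sigma_i\xrightarrow{p}1$.
\end{theorem}

This bound says nothing about the direction of the error, which may be aligned with $T_i$. The next section deals with that.

\section{Parameter Inference}\label{sec:inf}

\subsection{Higher-Order Online Debiasing}

Fix an action and drop its index. Write $\hM=\hU\hL\hV^\top$ for the thin singular value decomposition. On the Euclidean space
\[
\Theta=\{\theta=(F,G)\in\R^{d_1\times r}\times\R^{d_2\times r}:\ \hU^\top F=0\}
\]
define
\begin{equation}\label{eq:chart}
M(\theta)=(\hU+F\hL^{-1})\hL(\hV+G\hL^{-1})^\top=\hM+\cD\theta+q(\theta,\theta),
\end{equation}
where $\cD\theta=F\hV^\top+\hU G^\top$ and $q(\theta,\theta')=F\hL^{-1}G'^\top$. The map $\cD$ is an isometry, and the derivative of $M(\cdot)$ at $\theta$ is $\cD_\theta=\cD+q(\theta,\cdot)+q(\cdot,\theta)$. When $\hM$ is accurate, $M=M(\theta^*)$ for a small $\theta^*$.

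Consider any of stages 2, 3 and 4, with batches $I_1,\dots,I_L$. A step along the residual of batch $k$ is a quadratic map,
\[
\Phi_k(\theta)=\theta+\tau\cD^\top Z_{I_k}(M(\theta))=b_k+A_k\theta+Q_k(\theta,\theta),
\]
with observable coefficients
\begin{equation}\label{eq:coef}
b_k=\tau\cD^\top Z_{I_k}(\hM),\qquad A_k=\Id-\tau\cD^\top\hS_{I_k}\cD,\qquad Q_k=-\tau\cD^\top\hS_{I_k}q .
\end{equation}
Under every policy, $\Phi_k(\theta^*)-\theta^*$ has mean zero given the earlier batches. Composing the maps would create a bias, since $Q_k$ would square the noise. Instead we start from the polynomial $\theta$ and, at batch $k$, replace \emph{only the leftmost} $\theta$ in each monomial by $\Phi_k(\theta)$. The value of the polynomial at $\theta^*$ is then a martingale, while its nonconstant part shrinks geometrically. Our estimator is the final constant term. It is computed by the recursion
\begin{equation}\label{eq:tree}
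\vartheta_{k,k}=b_k,\qquad
\vartheta_{k,l}=A_k\vartheta_{k+1,l}+\sum_{j=k+1}^{l-1}Q_k(\vartheta_{k+1,j},\vartheta_{j+1,l})\quad(k<l),\qquad
\tilde\theta=\sum_{l=1}^L\vartheta_{1,l}.
\end{equation}
For instance, $L=3$ gives $\tilde\theta=b_1+A_1b_2+A_1A_2b_3+Q_1(b_2,b_3)$. In general, \eqref{eq:tree} takes $O(L^3)$ evaluations of the maps $A_k$ and $Q_k$.

Let $\tilde\theta^{(j)}=(\tilde F^{(j)},\tilde G^{(j)})$ be the output of stage $j$. The debiased matrix takes its two factors from different stages:
\begin{equation}\label{eq:Mtilde}
\widetilde M=M\big(\tilde F^{(3)},\tilde G^{(4)}\big).
\end{equation}

\begin{theorem}\label{thm:debias}
Under Assumptions \ref{as:model}--\ref{as:policy} there is an event $\cE$ with $\PP(\cE)\to1$ and the following property. Let $t_0$ be the last round of the main phase. For large $n$ and every $\cF_{t_0}$-measurable matrix $H$,
\[
\E\big[\ip H{\widetilde M_i-M_i}^2\one_\cE\mid\cF_{t_0}\big]\le
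C\left(\frac{\sigma_i^2\fro{\cP_iH}^2}N+\frac{\sigma_i^4\,r\fro H^2}{\lambda_i^2N^2}\right).
\]
\end{theorem}

\subsection{Balancing Weights and the Final Estimator}

The main phase holds almost all the data. We use it to estimate most of $m_T$ by a weighted sum of rewards, and apply $\widetilde M_i$ to what is left.

Let $\cD_i$ and $\cD_{i,\theta}$ be the maps above for action $i$. The estimated gradient of the target is $g_i=\cD_{i,\theta}^\top T_i$ at $\theta=\tilde\theta_i^{(2)}$. Start from $h_{i,1}=0$. On the $k$th batch $I_k$ of the main phase, set
\begin{equation}\label{eq:riesz}
u_t=\ip{X_t}{\cD_{a_t}h_{a_t,k}}\quad(t\in I_k),\qquad
h_{i,k+1}=h_{i,k}+\tau\Big(g_i-\frac1\ell\sum_{t\in I_k:\,a_t=i}u_t\,\cD_i^\top X_t\Big).
\end{equation}
Each epoch $j=1,\dots,J$ receives a multiplier $c_j\ge0$, fixed before the epoch starts, which spends part of a variance budget. With $\hat\nu^2=\sum_i\hat\sigma_i^2\|g_i\|^2$, $v_0=\ell J\hat\nu^2$ and $B_0=1$, let
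\begin{equation}\label{eq:budget}
c_j^2=\frac{B_{j-1}}{(J-j+\sqrt J)\,v_{j-1}},\qquad
v_j=\sum_{t\in\text{epoch }j}\hat\sigma_{a_t}^2u_t^2,\qquad
B_j=(B_{j-1}-c_j^2v_j)_+ .
\end{equation}
Put $\Gamma=\ell J\sum_jc_j$. Let $w_t=c_ju_t/\Gamma$ for $t$ in epoch $j$, and $w_t=0$ outside the main phase. The estimator and its standard error are given by
\begin{equation}\label{eq:final}
R_i=T_i-\sum_{t:\,a_t=i}w_tX_t,\qquad
\widehat m_T=\sum_tw_ty_t+\sum_{i}\ip{R_i}{\widetilde M_i},\qquad
\hat s^2=\sum_t\hat\sigma_{a_t}^2w_t^2 .
\end{equation}
Any quantity that is undefined, for example through division by zero, is set to zero. No propensity appears in these formulas.

\subsection{Asymptotic Normality of $\widehat m_T$}

The natural scale of the problem is $\nu^2=\sum_i\sigma_i^2\fro{\cP_iT_i}^2$. We need the first-order part of the target to dominate its curvature.

\begin{assumption}\label{as:T}
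$\nu>0$ and $J\omega_n'\to0$, where $\displaystyle\omega_n'=\max_i\frac{\sigma_i}{\lambda_i}\sqrt{\frac rn}\;\frac{\sigma_i\fro{T_i}}{\nu}$.
\end{assumption}

\begin{theorem}\label{thm:clt}
Under Assumptions \ref{as:model}--\ref{as:T},
\[
\frac{\widehat m_T-m_T}{\hat s}\xrightarrow{d}\mathcal N(0,1),
\]
and $c\nu/\sqrt n\le\hat s\le C\nu/\sqrt n$ with probability tending to one.
\end{theorem}

Thus $\widehat m_T\pm z_{\alpha/2}\hat s$ has asymptotic coverage $1-\alpha$, where $z_{\alpha/2}$ is the upper normal quantile. The policy may depend on the true matrices, on the target and on all of the analyst's past computations.

\begin{remark}
The assumptions of Theorem 3.1 in \citet{HSZ} imply ours, with $J=\lceil\log n\rceil$. Their Gaussian model and initialization give Assumption \ref{as:model}, and their propensity bound $p_0$ gives Assumption \ref{as:policy} with $\mu=p_0$. They assume that $n$ is at most polynomial in $d$, that $dr\log^2d=o(n^\alpha)$ for some $\alpha<1$, and that $(\sigma_i/\lambda_i)\sqrt{d^2r/n}\to0$. Together these make $\omega_n$ polynomially small in $n$. Finally, their alignment condition gives $\fro{\cP_iT_i}\ge\alpha_T\sqrt{r/d}\,\fro{T_i}$ for a constant $\alpha_T>0$, so $\omega_n'\le\omega_n/\alpha_T$. We do not use their conditions on incoherence, condition number, aspect ratio or convergence of the policy.
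\end{remark}

\subsection{Efficiency}

For a stable design, define
\[
S_*^2=\sum_i\sigma_i^2\,\big\langle \cP_iT_i,\ (\cP_i\Sigma_i\cP_i)^{-1}\cP_iT_i\big\rangle ,
\]
where the inverse is taken on $\mathcal T_i$. Note that $c\nu\le S_*\le C\nu$ for large $n$.

\begin{theorem}\label{thm:eff}
Let Assumptions \ref{as:model}--\ref{as:T} hold and let the design be stable.
\begin{enumerate}[label=(\alph*)]
\item $\sqrt n\,\hat s/S_*\xrightarrow{p}1$, and hence $\sqrt n(\widehat m_T-m_T)/S_*\xrightarrow{d}\mathcal N(0,1)$.
\item Suppose the noise is conditionally Gaussian, and hold fixed the mechanism that generates contexts and actions from the past. There are paths $M_i^x$, $x\in\R$, of matrices of rank at most $r$, with $M_i^0=M_i$ and targets $m_T^x$, such that every estimator $\check m$ satisfies
\[
\sup_{b>0}\ \liminf_{n\to\infty}\ \sup_{|x|\le b}\ \frac{n\,\E_x(\check m-m_T^x)^2}{S_*^2}\ge1 .
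\]
\end{enumerate}
\end{theorem}

The lower bound applies also to estimators that know the policy. Ignorance of the policy therefore costs nothing to first order.

\begin{corollary}\label{cor:gauss}
Let Assumptions \ref{as:model}--\ref{as:T} hold, with Gaussian contexts as in Proposition \ref{prop:policy}.
\begin{enumerate}[label=(\alph*)]
\item For the policies in Proposition \ref{prop:policy}(b) and (c), $S_*^2=2\nu^2$.
\item Suppose $n^{-1}\sum_t\E_X|\pi_t(X)-\pi_\infty(X)|\xrightarrow{p}0$ for a deterministic $\pi_\infty$ with values in $[\mu,1-\mu]$. Put $\pi^{(1)}=\pi_\infty$ and $\pi^{(0)}=1-\pi_\infty$. Then the design is stable and
\[
S_*^2\le S_{\mathrm{ipw}}^2:=\sum_i\sigma_i^2\,\E\frac{\ip X{\cP_iT_i}^2}{\pi^{(i)}(X)} .
\]
If $\pi_\infty$ is $\varepsilon$-greedy with respect to a nonzero matrix, then $S_*^2=\varepsilon(2-\varepsilon)S_{\mathrm{ipw}}^2$.
\end{enumerate}
\end{corollary}

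The hypothesis in (b) is an integrated form of the policy convergence assumed by \citet{HSZ}. The quantity $S_{\mathrm{ipw}}^2$ is their variance, after restoring the block $U_iU_i^\top T_iV_iV_i^\top$ that they treat as negligible. At the value $\varepsilon=0.1$ used in their simulations, it exceeds $S_*^2$ by a factor of about $5.3$.

\subsection{Memory and Scope}

The procedure reads each observation once and runs in polynomial time. Stage 1 and the main phase keep only running sums of size $O(d_1d_2)$. The other stages keep the $L$ operators $\cD^\top\hS_{I_k}$, which take $O(d_1d_2\,dr\log n)$ numbers. This cost is often avoidable.

\begin{proposition}\label{prop:memory}
Suppose there are known $\cG_{t-1}$-measurable weights $\varpi_t\ge0$, bounded by a constant, with $\E[\varpi_t\one\{a_t=i\}X_t\otimes X_t\mid\cF_{t-1}]=\Id$ for both $i$. Replace \eqref{eq:coef} by
\[
b_k=\frac1{\ell_k}\sum_{t\in I_k:\,a_t=i}\varpi_t(y_t-\ip{\hM}{X_t})\cD^\top X_t,\qquad A_k=0,\qquad Q_k=-\cD^\top q .
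\]
Then Theorems \ref{thm:debias}--\ref{thm:eff} remain true, with constants that also depend on the bound for $\varpi_t$. The memory used is $O(d_1d_2+(d_1+d_2)r\log^2n)$.
\end{proposition}

In the setting of \citet{HSZ}, take $\varpi_t$ to be the inverse propensity. For the policies of Proposition \ref{prop:policy}(b), including greedy, take $\varpi_t=2$.

Our guarantees are asymptotic, and we have not optimized constants or studied finite-sample behavior. The schedule uses $n$, $r$ and the bounds $K,\gamma,\mu$. We do not claim that the logarithm in $\omega_n$ is necessary.

\appendix

\section{Proof of Main Theorems}\label{app:main}

Throughout, $n$ exceeds a deterministic threshold, and we drop the index $i$ in arguments about one action. Assumption \ref{as:size} gives
\begin{equation}\label{eq:delta}
\delta\le C\sqrt J\,\omega_n\min\{\sigma,\lambda\}=o(\min\{\sigma,\lambda\}).
\end{equation}
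Let $\zeta_I=|I|^{-1}\sum_{t\in I:\,a_t=i}\xi_tX_t$, so that $Z_I(W)=\hS_I(M-W)+\zeta_I$. Put $\epsilon_I=C_0\sqrt{dr/|I|}$. Call a batch \emph{good} if, for both actions, $\bS_I\succeq\mu\,\Id$ and
\begin{equation}\label{eq:good}
|\ip H{(\hS_I-\bS_I)H'}|\le\epsilon_I,\qquad|\ip H{\zeta_I}|\le\sigma\epsilon_I
\end{equation}
for all $H,H'$ of rank at most $2s$ and unit Frobenius norm. Let $\cE_t\in\cF_t$ be the event that all batches completed by round $t$ are good, and let $\cE=\cE_n$.

\begin{lemma}\label{lem:good}
For a large enough constant $C_0$, $\PP(\cE)\to1$.
\end{lemma}

Since $\max_I\epsilon_I\to0$, we may assume $\epsilon_I\le\mu/2$. On a good batch, for the same $H,H'$,
\begin{equation}\label{eq:rip}
\ip H{\hS_IH}\ge\mu/2,\qquad|\ip H{\hS_IH'}|\le1/\tau .
\end{equation}
The values of the isometry $\cD$ have rank at most $2r$. Hence a good batch after stage 1 satisfies
\begin{equation}\label{eq:contract}
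0\preceq\Id-\tau\cD^\top\hS_I\cD\preceq(1-\kappa)\Id .
\end{equation}

\subsection{Proof of Theorem \ref{thm:pilot}}

Let $\|Y\|_{(k)}=\sup\{\ip YH:\mathrm{rank}(H)\le k,\ \fro H=1\}$. This is the Euclidean norm of the $k$ largest singular values of $Y$.

\begin{lemma}\label{lem:ht}
If $\mathrm{rank}(M)\le r<s$, then $\fro{\cH_s(Y)-M}\le\big(1+\sqrt{r/(s-r)}\big)\|Y-M\|_{(s+r)}$ for all $Y$.
\end{lemma}

Suppose the batches of stage 1 are good. Let $\Delta_k=\hM^{(k)}-M$, and let $Y$ be the argument of $\cH_s$ in \eqref{eq:iht}. With $I=I_k$,
\[
Y-M=(\Id-\tau\bS_I)\Delta_{k-1}-\tau(\hS_I-\bS_I)\Delta_{k-1}+\tau\zeta_I .
\]
Here $\|\Id-\tau\bS_I\|\le1-2\kappa$, $\tau\epsilon_I\le\kappa$ and $|I|\ge N/L$. Thus $\|Y-M\|_{(s+r)}\le(1-\kappa)\fro{\Delta_{k-1}}+C\delta$. By Lemma \ref{lem:ht} and the choice of $s$,
\[
\fro{\Delta_k}\le(1-\kappa^2)\fro{\Delta_{k-1}}+C\delta .
\]
The choice of $L$ gives $\fro{\Delta_L}\le\sigma/n+C\delta\le C\delta$. Since $\hM$ is a best rank-$r$ approximation of $\hM^{(L)}$, we get $\fro{\hM-M}\le2\fro{\Delta_L}\le C\delta$.

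Now let $I$ be the first batch of stage 2, and let $\bar p$ be the average of $\PP(a_t=i\mid\cF_{t-1})$ over $I$. On $\cE$, Cauchy--Schwarz gives $\mu\le\|\bS_I\|\le C\sqrt{\bar p}$. By Azuma's inequality, action $i$ is taken at least $c|I|$ times in $I$ with probability tending to one. Summing over those rounds, $\sum(\xi_t^2-\sigma^2)$ is a martingale sum of variance at most $C\sigma^4|I|$. Also $\sum\ip{\hM-M}{X_t}^2\le C|I|\delta^2=o(|I|\sigma^2)$ on $\cE$, by \eqref{eq:rip}. The triangle inequality gives $\hat\sigma/\sigma\xrightarrow{p}1$. \qed

\subsection{Proof of Theorem \ref{thm:debias}}

\begin{lemma}\label{lem:chart}
If the batches of stage 1 are good, then $\|\hL^{-1}\|\le2/\lambda$, and $M=M(\theta^*)$ for a $\theta^*$ that is determined by $M$ and $\hM$ and satisfies $\|\theta^*\|\le C\delta$. The map $\cD_{\theta^*}-\cD$ has norm at most $C\delta/\lambda$, and its values have rank at most $2r$. The map $\cD_{\theta^*}$ is a bijection onto $\mathcal T$, and $\|\cD_{\theta^*}^\top H\|=(1+O(\delta/\lambda))\fro{\cP H}$ for all $H$.
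\end{lemma}

The central step is the following bound, which has no dimension factor.

\begin{lemma}\label{lem:iso}
Let stage 2, 3 or 4 occupy rounds $t'+1,\dots,t''$ and have output $\tilde\theta$. For every $\cF_{t'}$-measurable $x\in\Theta$,
\[
\E\big[\ip x{\tilde\theta-\theta^*}^2\one_{\cE_{t''}}\mid\cF_{t'}\big]\le C\sigma^2\|x\|^2/N .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: The substitution scheme.} For $k,p\ge0$ we define $p$-linear maps $P^k_p:\Theta^p\to\Theta$, where $P_0^k$ is a vector. Start with $P^0_1=\Id$ and $P_p^0=0$ for $p\ne1$. Set $P_0^k=P_0^{k-1}+P_1^{k-1}(b_k)$ and, for $p\ge1$,
\begin{align}
P_p^k(x_1,\dots,x_p)={}&P_{p+1}^{k-1}(b_k,x_1,\dots,x_p)+P_p^{k-1}(A_kx_1,x_2,\dots,x_p)\notag\\
&+\one\{p\ge2\}\,P_{p-1}^{k-1}\big(Q_k(x_1,x_2),x_3,\dots,x_p\big).\label{eq:stack}
\end{align}
These maps vanish for $p>k+1$ and are known at the end of batch $k$.

We claim that $\tilde\theta=P_0^L$. For an interval $O=\{j,\dots,j'\}$, write $\vartheta_O=\vartheta_{j,j'}$. For $k\le l$, let $W_{k,l}$ be the sum of $P_p^{k-1}(\vartheta_{O_1},\dots,\vartheta_{O_p})$ over all $p\ge1$ and all partitions of $\{k,\dots,l\}$ into consecutive nonempty intervals $O_1,\dots,O_p$. If $k<l$, expand $\vartheta_{O_1}$ by \eqref{eq:tree}. The terms with $b_k$, $A_k$ and $Q_k$ correspond bijectively to partitions of $\{k+1,\dots,l\}$ into $p-1$, $p$ and $p+1$ intervals, respectively. Grouping them by the new partition gives the three terms of \eqref{eq:stack}, so $W_{k,l}=W_{k+1,l}$. Therefore
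\[
\vartheta_{1,l}=W_{1,l}=W_{l,l}=P_1^{l-1}(b_l)=P_0^l-P_0^{l-1}.
\]
Summing over $l$ proves the claim.

\emph{Step 2: A martingale representation.} Put
\[
\phi_k=\sum_{p\ge0}P_p^k(\theta^*,\dots,\theta^*),\qquad
\Psi_k=\sum_{p\ge1}P_p^k(\,\cdot\,,\theta^*,\dots,\theta^*),\qquad
\eta_k=\Phi_k(\theta^*)-\theta^* .
\]
Then $\phi_0=\theta^*$ and $\phi_k=P_0^k+\Psi_k\theta^*$. By \eqref{eq:stack},
$\phi_k=P_0^{k-1}+\Psi_{k-1}\Phi_k(\theta^*)=\phi_{k-1}+\Psi_{k-1}\eta_k$. Hence
\begin{equation}\label{eq:rep}
\tilde\theta-\theta^*=\sum_{k=1}^L\Psi_{k-1}\eta_k-\Psi_L\theta^* .
\end{equation}
Let $\E_k$ denote expectation given the history before batch $k$. Since $\eta_k=\tau\cD^\top\zeta_{I_k}$, Assumption \ref{as:model} shows that, for $x'$ known before that batch,
\begin{equation}\label{eq:eta}
\E_k\eta_k=0,\qquad \E_k\ip{x'}{\eta_k}^2\le C\sigma^2\|x'\|^2/\ell_k .
\end{equation}

\emph{Step 3: Contraction.} Suppose all batches up to and including the $k$th of this stage are good. By \eqref{eq:good}--\eqref{eq:contract} and Lemma \ref{lem:chart},
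\begin{equation}\label{eq:coefbd}
\|b_k\|\le C\delta,\qquad\|A_k\|\le1-\kappa,\qquad\|Q_k\|\le2/\lambda .
\end{equation}
Let $z=\kappa\lambda/8$ and $\rho=1-\kappa/2$. By \eqref{eq:delta}, $\|\theta^*\|\le z$ and $\|b_k\|\le\kappa z/4$. For $\chi_k=\sum_{p\ge1}z^{p-1}\|P_p^k\|$, the recursion \eqref{eq:stack} gives
\[
\chi_k\le\big(\|b_k\|/z+\|A_k\|+z\|Q_k\|\big)\chi_{k-1}\le\rho\chi_{k-1}.
\]
As $\chi_0=1$, we obtain $\|\Psi_k\|\le\chi_k\le\rho^k$.

\emph{Step 4: The variance.} Multiply the $k$th summand in \eqref{eq:rep} by the indicator that all earlier batches are good. This changes nothing on $\cE_{t''}$, and the new summands are martingale differences. By \eqref{eq:eta} and $\ell_k\ge N/k^2$, the inner product of their sum with $x$ has conditional second moment at most
\[
C\sigma^2\|x\|^2\sum_{k\ge1}\rho^{2(k-1)}k^2/N\le C\sigma^2\|x\|^2/N .
\]
Finally, $\kappa\le1/4$ gives $\rho^L\le(1-\kappa^2)^L\le1/n$. So $\|\Psi_L\theta^*\|\le\sigma/n$ on $\cE_{t''}$.
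\end{proof}

Write $\tilde\theta-\theta^*=(E_F,E_G)$, and let $H$ be $\cF_{t'}$-measurable. Entry $(j,l)$ of $H^\top E_F$ is a linear form in $\tilde\theta-\theta^*$ of norm at most $\|He_j\|$. The same holds for $HE_G$, with the rows of $H$. Summing Lemma \ref{lem:iso} over entries gives
\begin{equation}\label{eq:entries}
\E\big[(\fro{H^\top E_F}^2+\fro{HE_G}^2)\one_{\cE_{t''}}\mid\cF_{t'}\big]\le Cr\sigma^2\fro H^2/N .
\end{equation}

To prove the theorem, take $E_F$ from stage 3 and $E_G$ from stage 4. By \eqref{eq:chart},
\[
\ip H{\widetilde M-M}=\ip{\cD_{\theta^*}^\top H}{(E_F,0)}+\ip{\cD_{\theta^*}^\top H}{(0,E_G)}+\ip{H^\top E_F\hL^{-1}}{E_G}.
\]
By Lemmas \ref{lem:chart} and \ref{lem:iso}, each of the first two terms contributes at most $C\sigma^2\fro{\cP H}^2/N$. In the third, $H^\top E_F\hL^{-1}$ is known before stage 4. Apply Lemma \ref{lem:iso} to stage 4, keeping the indicator that all earlier batches are good, and then apply \eqref{eq:entries} to stage 3. This bounds its contribution by $C\sigma^4r\fro H^2/(\lambda N)^2$. \qed

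\subsection{Proof of Theorem \ref{thm:clt}}

By \eqref{eq:model} and \eqref{eq:final},
\begin{equation}\label{eq:decomp}
\widehat m_T-m_T=\sum_tw_t\xi_t+\sum_i\ip{R_i}{\widetilde M_i-M_i}.
\end{equation}

\emph{Step 1: The gradient.} Let $g^*=\cD_{\theta^*}^\top T$, and let $(E_F,E_G)$ be the error of stage 2. Then
\[
g-g^*=\big((I_{d_1}-\hU\hU^\top)TE_G\hL^{-1},\ T^\top E_F\hL^{-1}\big).
\]
By \eqref{eq:entries},
\begin{equation}\label{eq:g}
\sigma_i\|g_i-g_i^*\|=O_p(\sqrt J\,\omega_n'\nu)=o_p(\nu).
\end{equation}
With Lemma \ref{lem:chart} and Theorem \ref{thm:pilot}, this gives $\hat\nu/\nu\xrightarrow{p}1$ and $\sigma_i\|g_i\|=O_p(\nu)$. The pathwise bounds below hold on $\cE\cap\{\hat\nu>0\}$, whose probability tends to one.

\emph{Step 2: Balance.} For batch $k$ of the main phase, let $\Xi_k=\cD^\top\hS_{I_k}\cD$. Then \eqref{eq:riesz} reads $h_{k+1}=(\Id-\tau\Xi_k)h_k+\tau g$. By \eqref{eq:contract}, $\|h_k\|\le2\|g\|/\mu$ for all $k$. The identity $\Xi_kh_k=g-(h_{k+1}-h_k)/\tau$ telescopes, so
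\begin{equation}\label{eq:balance}
\Big\|\frac1J\sum_{k\in\text{epoch }j}\Xi_kh_k-g\Big\|\le\frac{C\|g\|}J .
\end{equation}
We have $\|\Xi_kh_k\|^2\le\ip{h_k}{\Xi_kh_k}/\tau$. By \eqref{eq:balance} and Cauchy--Schwarz, the average of $\ip{h_k}{\Xi_kh_k}$ over an epoch is therefore at least $c\|g\|^2$. It is also at most $C\|g\|^2$. Consequently,
\begin{equation}\label{eq:v}
v_j=\ell\sum_i\hat\sigma_i^2\sum_{k\in\text{epoch }j}\ip{h_{i,k}}{\Xi_{i,k}h_{i,k}}\in[c\,\ell J\hat\nu^2,\ C\ell J\hat\nu^2].
\end{equation}

\emph{Step 3: The budget.} By \eqref{eq:v}, the ratios $\varrho_j=v_j/v_{j-1}$ lie in $[c,C]$. For large $J$ the positive part in \eqref{eq:budget} is inactive, and
\begin{equation}\label{eq:B}
B_j=\prod_{l\le j}\Big(1-\frac{\varrho_l}{J-l+\sqrt J}\Big),\qquad\sum_{j=1}^Jc_j^2v_j=1-B_J .
\end{equation}
Since $\sum_{l\le J}(J-l+\sqrt J)^{-1}\ge\frac12\log J$, we have $B_J\le J^{-c}\to0$. For $j\le J/2$ we have $B_{j-1}\ge c$, and so $c_j^2\ge c/(\ell J^2\hat\nu^2)$. On the other hand, $\sum_jc_j^2\le C/(\ell J\hat\nu^2)$. These two bounds and Cauchy--Schwarz give $c\sqrt n/\hat\nu\le\Gamma\le C\sqrt n/\hat\nu$. As $\hat s^2=(1-B_J)/\Gamma^2$, the stated bounds on $\hat s$ follow.

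\emph{Step 4: The remainder.} Let $Y=\sum_{t:\,a_t=i}w_tX_t$, so that $R=T-Y$. Then $Y$ is a convex combination,
\[
Y=\sum_j\frac{c_j}{\sum_lc_l}\cdot\frac1J\sum_{k\in\text{epoch }j}\hS_{I_k}\cD h_k .
\]
By \eqref{eq:balance}, $\|\cD^\top Y-g\|\le C\|g\|/J$. By \eqref{eq:rip}, $\|Y\|_{(2r)}\le C\|g\|$. The latter gives $\fro Y\le C\sqrt d\|g\|$ and, with Lemma \ref{lem:chart}, $\|(\cD_{\theta^*}-\cD)^\top Y\|\le C\|g\|\delta/\lambda$. Therefore
\[
\fro{\cP R}\le2\|\cD_{\theta^*}^\top R\|\le C\Big(\|g-g^*\|+\frac{\|g\|}J+\frac{\delta\|g\|}\lambda\Big),\qquad
\fro R\le\fro T+C\sqrt d\|g\| .
\]
Using \eqref{eq:delta}, \eqref{eq:g} and $n/N\le2J$, we get
\[
\frac{\sigma\fro{\cP R}}{\sqrt N}=\frac\nu{\sqrt n}\,O_p\big(J\omega_n'+J^{-1/2}+J\omega_n\big),\qquad
\frac{\sigma^2\sqrt r\,\fro R}{\lambda N}=\frac\nu{\sqrt n}\,O_p\big(J\omega_n'+J\omega_n\big).
\]
Both are $o_p(\nu/\sqrt n)$. The matrix $R_i$ is known at the end of the main phase. Theorem \ref{thm:debias} and the conditional Markov inequality now show that the second sum in \eqref{eq:decomp} is $o_p(\hat s)$.

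\emph{Step 5: The leading term.} Let $\alpha_t=c_ju_t$ for $t$ in epoch $j$, and $\alpha_t=0$ outside the main phase. Then $\alpha_t$ is $\cG_{t-1}$-measurable, and
\[
\hat s^{-1}\sum_tw_t\xi_t=(1-B_J)^{-1/2}\sum_t\alpha_t\xi_t .
\]
By \eqref{eq:B} and $\hat\sigma_i/\sigma_i\xrightarrow{p}1$, we have $\sum_t\alpha_t^2\sigma_{a_t}^2\xrightarrow{p}1$. By Assumption \ref{as:model}(ii), with probability at least $1-4/n$, all rounds satisfy $u_t^2\le2K^2\|h_{a_t,k}\|^2\log n$. Also $c_j^2\le C/(\ell J^{3/2}\hat\nu^2)$. Hence
\[
\max_t\alpha_t^2\sigma_{a_t}^2=O_p\big(\log n/(\ell J^{3/2})\big)=o_p(1).
\]
For integrability, set $\alpha_t$ to zero when $|\alpha_t|\sigma_{a_t}>1$. With probability tending to one this changes nothing. The martingale differences $\alpha_t\xi_t$ have conditional variances summing to $1+o_p(1)$. Their conditional fourth moments sum to at most $C\max_t(\alpha_t^2\sigma_{a_t}^2)\sum_t\alpha_t^2\sigma_{a_t}^2=o_p(1)$. Under these two conditions the martingale central limit theorem \citep[Corollary 3.1 and the remarks after it]{HH} gives $\sum_t\alpha_t\xi_t\xrightarrow{d}\mathcal N(0,1)$. \qed

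\subsection{Proof of Theorem \ref{thm:eff}}

\emph{Part (a).} We keep the notation of the previous proof. Let $\Xi=\cD^\top\Sigma\cD\succeq\mu\,\Id$ and $h_*=\Xi^{-1}g$. Stability and \eqref{eq:good} give $J^{-2}\sum_k\|\Xi_k-\Xi\|\xrightarrow{p}0$. From
\[
h_{k+1}-h_*=(\Id-\tau\Xi_k)(h_k-h_*)+\tau(\Xi-\Xi_k)h_*
\]
and \eqref{eq:contract}, we obtain
\[
\sum_k\|h_k-h_*\|\le\kappa^{-1}\|h_*\|\Big(1+\tau\sum_k\|\Xi_k-\Xi\|\Big)=o_p(J^2)\|g\| .
\]
Thus $J^{-2}\sum_k|\ip{h_k}{\Xi_kh_k}-\ip g{\Xi^{-1}g}|=o_p(1)\|g\|^2$.

Because $\cD_{\theta^*}$ is a bijection onto $\mathcal T$,
\begin{equation}\label{eq:var}
\ip{g^*}{(\cD_{\theta^*}^\top\Sigma\cD_{\theta^*})^{-1}g^*}
=\sup_{0\ne H\in\mathcal T}\frac{\ip TH^2}{\ip H{\Sigma H}}
=\ip{\cP T}{(\cP\Sigma\cP)^{-1}\cP T}.
\end{equation}
Also $\|\cD_{\theta^*}^\top\Sigma\cD_{\theta^*}-\Xi\|=O(\delta/\lambda)$. With \eqref{eq:g}, this yields $\sum_i\hat\sigma_i^2\ip{g_i}{\Xi_i^{-1}g_i}=(1+o_p(1))S_*^2$. By \eqref{eq:v},
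\begin{equation}\label{eq:cesaro}
\frac1J\sum_{j=0}^J\Big|\frac{v_j}{\ell JS_*^2}-1\Big|\xrightarrow{p}0,\qquad\frac1J\sum_{j=1}^J|\varrho_j-1|\xrightarrow{p}0 .
\end{equation}
Fix $a\in(0,1)$. By \eqref{eq:B} and \eqref{eq:cesaro}, $\log B_j=\log(1-j/J)+o_p(1)$ uniformly over $j\le(1-a)J$. Hence $Jc_j^2v_{j-1}=1+o_p(1)$ uniformly in that range. By \eqref{eq:v} and \eqref{eq:cesaro},
\[
\sum_{j\le(1-a)J}c_j=\frac{1-a+o_p(1)}{\sqrt\ell\,S_*}.
\]
By Cauchy--Schwarz and the bound on $\sum_jc_j^2$, the remaining $c_j$ sum to at most $C\sqrt{a+1/J}/(\sqrt\ell\,\hat\nu)$. Since $a$ is arbitrary, $\Gamma=(1+o_p(1))\sqrt{\ell J^2}/S_*$. This proves (a), as $\ell J^2/n\to1$.

\emph{Part (b).} Let
\[
H_i=\frac{\sigma_i^2}{S_*\sqrt n}(\cP_i\Sigma_i\cP_i)^{-1}\cP_iT_i\in\mathcal T_i .
\]
Then $\fro{H_i}\le C\sigma_i/\sqrt n$, $\sum_i\ip{T_i}{H_i}=S_*/\sqrt n$ and $n\sum_i\ip{H_i}{\Sigma_iH_i}/\sigma_i^2=1$. Use the coordinates \eqref{eq:chart} centered at $M_i$ itself, choose $\theta_i$ with $\cD\theta_i=H_i$, and put
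\[
M_i^x=M_i+xH_i+x^2q(\theta_i,\theta_i).
\]
This matrix has rank at most $r$, and $\fro{q(\theta_i,\theta_i)}\le C\sigma_i^2/(n\lambda_i)=o(\sigma_i/\sqrt n)$. By Assumption \ref{as:T}, $\sqrt n(m_T^x-m_T)/S_*\to x$.

The factors for contexts and actions cancel in the likelihood ratio of $x$ against $0$. With $\Delta_i=M_i^x-M_i$, its logarithm is
\[
\sum_t\frac{\xi_t\ip{X_t}{\Delta_{a_t}}}{\sigma_{a_t}^2}-\frac12\sum_t\frac{\ip{X_t}{\Delta_{a_t}}^2}{\sigma_{a_t}^2}.
\]
Under $x=0$, second moment bounds show that replacing $\Delta_i$ by $xH_i$ changes this by $o_p(1)$. The conditional means of the terms $\ip{X_t}{H_{a_t}}^2/\sigma_{a_t}^2$ sum to $1+o_p(1)$ by stability, and their second moments sum to $O(1/n)$. So the terms themselves sum to $1+o_p(1)$. By the martingale central limit theorem, the log likelihood ratio is $x\mathcal Z_n-x^2/2+o_p(1)$ with $\mathcal Z_n\xrightarrow{d}\mathcal N(0,1)$.

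The experiments are thus locally asymptotically normal with unit information, and the rescaled target has derivative one. In this situation the local asymptotic minimax theorem \citep[Theorem 3.11.5]{VW} bounds the limiting local maximal squared risk from below by the second moment of $\mathcal N(0,1)$. This is (b). \qed

\section{Supporting Technical Results}\label{app:supp}

\subsection{Proof of Proposition \ref{prop:policy}}

A standard normal variable $\mathcal Z$ satisfies $\PP(|\mathcal Z|\le x)\le x$. For any event $A$ of probability $p$, it follows that
\begin{equation}\label{eq:small}
\E[\one_A\mathcal Z^2]\ge\int_0^p2x(p-x)\,dx=\frac{p^3}3,\qquad
\E[\one_A|\mathcal Z|]\ge\int_0^p(p-x)\,dx=\frac{p^2}2 .
\end{equation}

(a) Let $p_t=\PP(a_t=i\mid\cF_{t-1})$. By \eqref{eq:small}, $\Sigma_{i,t}\succeq(p_t^3/3)\Id$. Since $\ell_{\min}/\log n\to\infty$, Azuma's inequality and a union bound show that, with probability tending to one, $p_t$ averages at least $2p_0/3$ on every batch. Jensen's inequality gives $\bS_{i,I}\succeq(8p_0^3/81)\Id$, and $8/81>1/11$.

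(b) The law of $X$ and the operator $X\otimes X$ are unchanged by $X\mapsto-X$. Hence $\Sigma_{1,t}=\Sigma_{0,t}$, and their sum is $\Id$.

(c) Let $f_t$ be the probability of a suboptimal action given $\cF_{t-1}$. By \eqref{eq:small}, the regret is at least $\frac12\fro{M_1-M_0}\,\E\sum_tf_t^2$. Therefore $\E\sum_tf_t\le(n\,\E\sum_tf_t^2)^{1/2}=o(\ell_{\min})$. The optimal policy satisfies (b), so Cauchy--Schwarz gives $\|\Sigma_{i,t}-\Id/2\|\le\sqrt{3f_t}$. The average of this bound over any set of at least $\ell_{\min}$ rounds is at most $(3\sum_tf_t/\ell_{\min})^{1/2}=o_p(1)$. Both claims follow. \qed

\subsection{Proof of Lemma \ref{lem:good}}

Fix $H,H'$ of unit Frobenius norm. The variables
\[
\one\{a_t=i\}\ip{X_t}H\ip{X_t}{H'}-\ip H{\Sigma_{i,t}H'}\quad\text{and}\quad\one\{a_t=i\}\xi_t\ip{X_t}H/\sigma_i
\]
are martingale differences. As centered products of sub-Gaussian variables, they have conditional moment generating functions at most $e^{Cu^2}$ for arguments $|u|\le c$. By Chernoff's bound, for $x\le c|I|$, either batch average exceeds $C\sqrt{x/|I|}$ in absolute value with probability at most $2e^{-x}$.

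The matrices of unit Frobenius norm and rank at most $k$ contain a $1/8$-net of size at most $72^{(d_1+d_2+1)k}$ \citep[Lemma 3.1]{CP}. Take $k=2s\le Cr$ and $x=C'dr$ with $C'$ large, which is allowed since $\ell_{\min}/(dr)\to\infty$. A union bound gives the deviation bounds for all pairs in the net and both actions, except with probability $e^{-2d}\le n^{-2}$.

The difference $D$ of two matrices of rank at most $k$ splits into two orthogonal matrices of rank at most $k$, whose norms sum to at most $\sqrt2\fro D$. Hence each supremum in \eqref{eq:good} is at most its maximum over the net plus $2\sqrt2/8<1/2$ times itself. A union bound over at most $n$ batches and Assumption \ref{as:policy} complete the proof. \qed

\subsection{Proof of Lemma \ref{lem:ht}}

Let $W=\cH_s(Y)$ and $D=W-M$, which has rank at most $s+r$. Since $\ip{Y-W}W=0$,
\[
\fro D^2=\ip{Y-M}D+\ip{Y-W}M .
\]
The first term is at most $\|Y-M\|_{(s+r)}\fro D$. Let $\Pi_1,\Pi_2$ project onto the orthogonal complements of the column and row spaces of $W$. Then $Y-W=\Pi_1(Y-W)\Pi_2$, and $\Pi_1M\Pi_2=-\Pi_1D\Pi_2$ has rank at most $r$. So the second term is at most $\|Y-W\|\sqrt r\fro D$. Now $\|Y-W\|$ is singular value number $s+1$ of $Y$. By Weyl's inequality it is at most singular value number $s+1-r$ of $Y-M$, which is at most $\|Y-M\|_{(s+r)}/\sqrt{s-r}$. \qed

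\subsection{Proof of Lemma \ref{lem:chart}}

By the proof of Theorem \ref{thm:pilot} and \eqref{eq:delta}, $\fro{M-\hM}\le C\delta\le\lambda/4$. Weyl's inequality gives $\|\hL^{-1}\|\le4/(3\lambda)$. Put $G^*=(M-\hM)^\top\hU$ and
\[
\Omega=\hU^\top M\hV=\hL(I_r+\hL^{-1}G^{*\top}\hV).
\]
Then $\Omega$ is invertible and $\|\Omega^{-1}\hL\|\le3/2$. Put $F^*=(I_{d_1}-\hU\hU^\top)(M-\hM)\hV\Omega^{-1}\hL$, so that $\theta^*=(F^*,G^*)\in\Theta$ and $\|\theta^*\|\le C\delta$. By construction,
\[
\hU+F^*\hL^{-1}=M\hV\Omega^{-1},\qquad\hL(\hV+G^*\hL^{-1})^\top=\hU^\top M .
\]
Hence $M(\theta^*)=M\hV(\hU^\top M\hV)^{-1}\hU^\top M$. Substituting the rank-$r$ singular value decomposition of $M$ shows that this equals $M$.

The claims on $\cD_{\theta^*}-\cD=q(\theta^*,\cdot)+q(\cdot,\theta^*)$ follow from the definition of $q$. In particular, all singular values of $\cD_{\theta^*}$ are $1+O(\delta/\lambda)$. Moreover
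\[
\cD_{\theta^*}(F,G)=F(\hV+G^*\hL^{-1})^\top+(\hU+F^*\hL^{-1})G^\top\in\mathcal T,
\]
because the two bracketed matrices span the row and column spaces of $M$. Both $\Theta$ and $\mathcal T$ have dimension $r(d_1+d_2-r)$, so $\cD_{\theta^*}$ is a bijection onto $\mathcal T$. The last claim follows from $\cD_{\theta^*}^\top H=\cD_{\theta^*}^\top\cP H$. \qed

\subsection{Proof of Corollary \ref{cor:gauss}}

Part (a) follows from $\Sigma_i=\Id/2$. For (b), take $\Sigma_i=\E[\pi^{(i)}(X)X\otimes X]$. By Cauchy--Schwarz, $\|\Sigma_{i,t}-\Sigma_i\|^2\le3\E_X|\pi_t-\pi_\infty|$, so the design is stable. For $H\in\mathcal T_i$,
\[
\ip{T_i}H^2=\big(\E\ip X{\cP_iT_i}\ip XH\big)^2\le\E\frac{\ip X{\cP_iT_i}^2}{\pi^{(i)}(X)}\cdot\ip H{\Sigma_iH}.
\]
The inequality $S_*^2\le S_{\mathrm{ipw}}^2$ now follows from \eqref{eq:var}. For an $\varepsilon$-greedy rule, $\{\pi^{(i)}(X),\pi^{(i)}(-X)\}=\{\varepsilon/2,1-\varepsilon/2\}$ almost surely. Averaging over the sign of $X$ gives $S_*^2=2\nu^2$ and
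\[
S_{\mathrm{ipw}}^2=\nu^2\Big(\frac1\varepsilon+\frac1{2-\varepsilon}\Big)=\frac{2\nu^2}{\varepsilon(2-\varepsilon)} .
\]
This proves the last claim. \qed

\subsection{Proof of Proposition \ref{prop:memory}}

The form of the coefficients is used only in Lemma \ref{lem:iso}, through \eqref{eq:eta} and \eqref{eq:coefbd}. We check both for the new map $\Phi_k(\theta)=b_k+Q_k(\theta,\theta)$.

The proof of Lemma \ref{lem:good} applies to the versions of $\hS_I$ and $\zeta_I$ weighted by $\varpi_t$, with $\Id$ in place of $\bS_I$. Add these two bounds to the definition of a good batch. Then $\|b_k\|\le C\delta$, and the other bounds in \eqref{eq:coefbd} are immediate.

By \eqref{eq:chart}, $\cD^\top(M-\hM)=\theta^*+\cD^\top q(\theta^*,\theta^*)$. So $\eta_k=b_k-\cD^\top(M-\hM)$, which is an average of martingale differences by the hypothesis on $\varpi_t$. In a direction $x'$, each has conditional variance at most $C(\sigma^2+\fro{M-\hM}^2)\|x'\|^2$. When the batches of stage 1 are good, this is at most $C\sigma^2\|x'\|^2$ by \eqref{eq:delta}. Thus \eqref{eq:eta} holds.

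Each $b_k$ is a running sum, and $Q_k$ is determined by $\hM$. The recursion \eqref{eq:tree} stores $O(L^2)$ elements of $\Theta$, which gives the memory bound. \qed

\end{document}
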